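\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\BER}{\mathsf{BER}}
\newcommand{\PUPE}{\mathsf{PUPE}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ba}{\bm a}\newcommand{\bb}{\bm b}\newcommand{\bc}{\bm c}
\newcommand{\bg}{\bm g}\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}
\newcommand{\bx}{\bm x}\newcommand{\by}{\bm y}\newcommand{\bI}{\bm I}
\newcommand{\bveps}{\bm\varepsilon}
\newcommand{\hu}{\hat{\bm u}}

\begin{document}

\title{The Bit Error Rate Limit of \\ Many-User Gaussian Multiple Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
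\maketitle

\begin{abstract}
We study the Gaussian multiple access channel when the number of users is proportional to the codelength, each user holds $k$ uniform bits, and the target is an average bit error rate $\delta\in(0,1/2)$. For fixed $\delta$ and fixed spectral efficiency, we prove that the channel capacity needed per user is $k(\ln 2-h(\delta))+\frac12\ln k+O(1)$ nats. The converse holds for all codes and every number of users. It shows that neither the superposition of the signals nor the noise can remove the redundancy of compressing $k$ bits at a time. The limit is attained by a vector quantizer followed by spatially coupled coded CDMA with approximate message passing, at a complexity that is polynomial in the number of users and exponential in $k$. We also prove a coarser expansion that is uniform over bounded spectral efficiencies and over targets $\delta\ge e^{-k^{1/4}}$ bounded away from $1/2$. For such targets with $\delta\le k^{-1/2}(\ln k)^{-3/2}$ and large $k$, it shows that the single-user converse for message errors becomes a valid converse for bit errors once $\delta$ is multiplied by a constant.
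\end{abstract}

\section{Introduction}

The output of the $L$-user Gaussian multiple access channel (GMAC) over $n$ channel uses is
\begin{equation}\label{eq:gmac}
\by=\bx+\bveps,\qquad \bx=\sum_{\ell=1}^L\bc_\ell,\qquad \bveps\sim\mathcal N(\bm 0,\bI_n).
\end{equation}
The noise is normalized so that $N_0=2$. User $\ell$ holds a uniform message $\bu_\ell\in\{0,1\}^k$, and its codeword obeys $\|\bc_\ell\|^2\le E:=kE_b$. In the many-user regime \cite{chen,polyanskiy}, $L$ and $n$ grow while the payload $k$ and the density $\mu=L/n$ stay fixed. The spectral efficiency is $S=\mu k$. The basic problem is to find the least $E_b/N_0$ that meets a target on one of two error measures:
\[
\PUPE=\frac1L\sum_{\ell=1}^L\prob(\hu_\ell\ne\bu_\ell),\qquad
\BER=\frac1{Lk}\sum_{\ell=1}^L\E\,\dH(\bu_\ell,\hu_\ell).
\]
These are the per-user probability of error and the bit error rate. Here $\hu_\ell$ is the decoded message and $\dH$ is Hamming distance.

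\paragraph*{Bounds for the per-user error}
The standard converse for $\PUPE\le\epsilon$ \cite{polyanskiy,zadik} combines Fano's inequality with the single-user bound of \cite{ppv},
\begin{equation}\label{eq:ppv}
\frac{E_b}{N_0}\ge\cE_1(k,\epsilon):=\frac{\big(Q^{-1}(2^{-k})+Q^{-1}(\epsilon)\big)^2}{2k},\qquad \epsilon\le\tfrac12 .
\end{equation}
Spatially coupled codes with approximate message passing (AMP) come close to this converse in numerical evaluations \cite{hrv,kowshik}.

\paragraph*{Bounds for the bit error rate}
Practical codes are usually compared at a target $\BER$. This is the criterion of Liu, Hsieh and Venkataramanan \cite{lhv}, who designed coded CDMA schemes for payloads of hundreds of bits. To obtain benchmarks, they evaluate the $\PUPE$ bounds at twice the target, on the assumption that a wrong message has half of its bits wrong. That assumption describes random codes. It does not give a converse, because a code can be built so that its errors affect few bits.

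The bound that does apply to every code with $\BER\le\delta$ is Shannon's \cite{shannon}:
\begin{equation}\label{eq:shannon}
\frac1{2\mu}\ln(1+\mu E)\ge kR(\delta),\qquad R(\delta):=\ln2-h(\delta),
\end{equation}
where $h$ is the binary entropy in nats. The left side is the capacity per user. In terms of $S$ and $E_b/N_0$, this bound does not depend on $k$, so it says nothing about the cost of a finite payload.

If each user compresses its own $k$ bits to distortion $\delta$, it needs about $\frac12\ln k$ nats more than $kR(\delta)$ \cite{pilc,zyw}. A single encoder holding all $Lk$ bits would pay nothing per user as $L\to\infty$. It is not obvious which of these costs applies to the GMAC. The users can share the cost of channel coding without cooperating, and they might share the cost of compression too. The sum in \eqref{eq:gmac} can be many-to-one, so the channel can act as a joint compressor. Additive noise can also remove the redundancy altogether. If a bit is added to an integer noise with mass proportional to $(\delta/(1-\delta))^{|j|}$ at $j$, the result is equivalent to a binary symmetric channel, with error rate $\delta$ and mutual information exactly $R(\delta)$. A converse must therefore rule out codes in which the users supply such noise to one another.

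\subsection{Main contributions}

Our main result is that each user pays for its own compression. Theorem \ref{thm:converse} shows that for $\delta$ bounded away from $1/2$, every code with $\BER\le\delta$ conveys at least
\[
kR(\delta)+\tfrac12\ln(1+k\delta)-O(1)
\]
nats per user. The inequality holds for all $L$, $n$ and $k$, and at every energy.

Theorem \ref{thm:amp} analyzes the spatially coupled scheme of \cite{lhv} with a first-order Reed--Muller outer code. When preceded by a vector quantizer, this scheme meets the converse. For fixed $S$ and $\delta$, the two theorems determine the minimum $E_b/N_0$ to within $O(1/k)$, which is a bounded number of nats per user (Theorem \ref{thm:fixed}). The scheme has complexity exponential in $k$.

When $S$ is small, a single-user constraint takes over. Theorem \ref{thm:uniform} gives the whole tradeoff, with a larger remainder, uniformly over bounded $S$ and over $\delta\ge e^{-k^{1/4}}$ bounded away from $1/2$. It also addresses the conversion used in \cite{lhv}. For the small targets specified in Corollary \ref{cor:conversion}, the bound \eqref{eq:ppv} is a valid $\BER$ converse at $\epsilon=A\delta$ for a constant $A$. We do not prove that $A=2$ is admissible.

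\subsection{Related work}

\paragraph*{Many-user multiple access}
The bounds in \cite{polyanskiy,zadik,hrv,kowshik,kp} concern $\PUPE$. We are not aware of an earlier many-user converse for $\BER$ that improves on \eqref{eq:shannon} at fixed $S$ and large $k$. Our achievability proof rests on two known results: the state evolution theorem of \cite{lhv}, and the threshold saturation theorem of Hsieh, Rush and Venkataramanan \cite{hrv}, which builds on \cite{yedla}.

\paragraph*{Joint source--channel coding}
A $\BER$ target is an expected distortion constraint. Uncoded transmission can be exactly optimal under such a constraint \cite{gastpar}, and a multiple access channel can compute functions more efficiently than any separated scheme \cite{nazer}. In the other direction, Ancheta \cite{ancheta} showed that linear maps over the binary field cannot reach $R(\delta)$.

For one user, separation has excess distortion $O(\sqrt{\ln n/n})$ \cite{pilc}. Kochman, Ordentlich and Polyanskiy \cite{kop} proved a lower bound of order $n^{-1/2}$ for the binary symmetric channel with bandwidth expansion. Kostina, Polyanskiy and Verd\'u \cite{kpv} expanded the minimum energy under an excess distortion probability, and under expected distortion with feedback. The converse in Theorem \ref{thm:uniform} treats expected Hamming distortion without feedback, and is tight through the $\sqrt{\ln k/k}$ term.

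\paragraph*{Techniques}
Comparing two receivers of one source is the idea behind the broadcast converses of \cite{rfz,kop}. Our proof also uses the chain rule in random order, as in the area theorem \cite{akt}, and the rotation argument of Kindler, Kirshner and O'Donnell \cite{kko}. Two further ingredients are the I-MMSE identity \cite{gsv} and the bound on selection bias by mutual information \cite{russo}.

\subsection{Notation}
Logarithms are natural, $[L]=\{1,\dots,L\}$, and $t^{\pm}=\max\{\pm t,0\}$. Vectors and matrices are bold. The standard Gaussian tail function is $Q$, and $\varphi$ is the standard Gaussian density in any dimension. We use $Q(t)\le e^{-t^2/2}$ and $Q(t+v)\le e^{-tv}Q(t)$ for $t,v\ge0$. The letters $c,C$ denote positive constants whose values may change from line to line.

\section{Codes and the fundamental limit}

A code consists of encoders $f_\ell:\{0,1\}^k\to\reals^n$, with $\bc_\ell=f_\ell(\bu_\ell)$, and measurable decoders $\hu_\ell:\reals^n\to\{0,1\}^k$. We write $\bu=(\bu_1,\dots,\bu_L)$. Let $\cE^*(k,S,\delta)$ be the infimum of the values $E_b/N_0=E/(2k)$ for which there is a sequence of codes with $L\to\infty$, $Lk/n\to S$ and $\BER\le\delta$, in which every codeword has squared norm at most $E$.

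\subsection{Assumptions}
The messages and the noise are mutually independent. Encoders and decoders are deterministic. This does not affect $\cE^*$: the energy constraint applies to each codeword and $\BER$ is an average, so any randomness can be fixed at a good realization.

Throughout, $\delta_0<1/2$ is fixed and $0<\delta\le\delta_0$. Constants depend only on $\delta_0$ unless stated otherwise. We set
\[
\lambda=\ln\frac{1-\delta}{\delta},\qquad \kappa=\ln\cosh\frac\lambda2,\qquad H_0=kh(\delta)-\tfrac12\ln(1+k\delta).
\]
The quantities $\lambda$, $\kappa$ and $\kappa/\lambda$ are all at least $c$.

\section{Converse for arbitrary codes}

Let $\mmse=\E\|\bx-\E[\bx\mid\by]\|^2$ be the error in estimating the sum of the codewords.

\begin{thm}[Each user pays the compression redundancy]\label{thm:converse}
There are constants $c,C>0$, depending only on $\delta_0$, such that for all $L,n,k\ge1$ and $0<\delta\le\delta_0$, every code for \eqref{eq:gmac} with $\BER\le\delta$ satisfies
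\begin{equation}\label{eq:converse}
I(\bu;\by)\ \ge\ L\Big[kR(\delta)+\tfrac12\ln(1+k\delta)-C\Big]+c\cdot\mmse .
\end{equation}
No energy constraint is assumed.
\end{thm}
\begin{proof}
See Section \ref{sec:proof1}.
\end{proof}

Here is the idea. Equality in Shannon's bound requires the number of wrong bits of a user, given $\by$, to be binomial, with a spread of order $\sqrt{k\delta}$. We show that in a nearly optimal code, the estimate $\hu_\ell$ barely changes when all the interference and all the noise are redrawn. This forces the spread to be bounded, which costs $\frac12\ln(1+k\delta)$ nats. The same argument covers a noiseless sum in any abelian group, as we note after the proof.

The following lemma measures how much entropy is lost when the number of wrong bits is predictable, and when two good estimates of one message disagree.

\begin{lem}\label{lem:sum}
There is a constant $C_0$ with the following property. Let $\bv_1,\bv_2\in\{0,1\}^k$, $F\in\reals$ and $0<\eta\le1$, and put $\bar d(\bv)=\frac12[\dH(\bv,\bv_1)+\dH(\bv,\bv_2)]$. Then
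\begin{equation}\label{eq:sum}
\sum_{\bv\in\{0,1\}^k}e^{-\lambda(\bar d(\bv)-k\delta)-\eta|\bar d(\bv)-F|}\le\frac{C_0}{\eta}\,e^{H_0-\frac\kappa2\dH(\bv_1,\bv_2)}.
\end{equation}
Consequently, if $\bv$ is random and $\bv_1,\bv_2,F$ are functions of an observation $O$, then
\begin{equation}\label{eq:gibbs}
H(\bv\mid O)\le H_0+\ln\frac{C_0}\eta+\lambda\big(\E\bar d(\bv)-k\delta\big)+\eta\,\E|\bar d(\bv)-F|-\frac\kappa2\,\E\,\dH(\bv_1,\bv_2).
\end{equation}
\end{lem}
\begin{proof}
Let $r=\dH(\bv_1,\bv_2)$. Then $\bar d(\bv)=r/2+j$, where $j$ counts the disagreements of $\bv$ with $\bv_1$ on the $k-r$ coordinates where $\bv_1$ and $\bv_2$ agree. We have $e^{\lambda\delta}(1+e^{-\lambda})=e^{h(\delta)}$ and $2e^{-\lambda/2}/(1+e^{-\lambda})=e^{-\kappa}$. So the sum equals
\[
e^{kh(\delta)-\kappa r}\;\E\, e^{-\eta|J+r/2-F|},\qquad J\sim\mathrm{Bin}(k-r,\delta).
\]
Every atom of $J$ has mass at most
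\[
\frac{C}{\sqrt{1+(k-r)\delta}}\le\frac{C\sqrt{1+r}}{\sqrt{1+k\delta}}\le\frac{Ce^{\kappa r/2}}{\sqrt{1+k\delta}},
\]
and $\sum_{j\in\mathbb Z}e^{-\eta|j-t|}\le4/\eta$ for every real $t$. This proves \eqref{eq:sum}. Dividing the summand by the right side gives a function $\rho(\cdot\mid O)$ of total mass at most one, and \eqref{eq:gibbs} is the inequality $H(\bv\mid O)\le-\E\ln\rho(\bv\mid O)$.
\end{proof}

\section{Concatenated coding scheme and AMP decoder}

Each user first replaces its message by the index of a nearest point in a set of $M$ reproduction points. The next lemma is the classical random coding estimate for this step \cite{pilc,zyw}, with the remainder we need.

\begin{lem}[Quantizer]\label{lem:quant}
There is a constant $C$ such that the following holds for $k\ge2$. If
\[
\ln M\ge kR(\delta)+\tfrac12\ln k+C\ln\min\{1/\delta,k\},
\]
then some set of at most $M$ points of $\{0,1\}^k$ has expected distance at most $(k\delta-1)^+$ from a uniform point.
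\end{lem}
\begin{proof}
Put $\delta_1=(\delta_0+\frac12)/2$, $\alpha=(1-\delta_1)/\delta_1>1$ and $\pi_j=2^{-k}\sum_{i\le j}\binom ki$. Then $\pi_{j+1}\ge\alpha\pi_j$ whenever $j+1\le\delta_1k$. Let $r\le\delta_0k$ be an integer with $M\pi_r\ge1$. For $M$ independent uniform points, the expected distance is at most
\[
r+\sum_{j=r}^{k-1}e^{-M\pi_j}\le r+\sum_{i\ge0}e^{-\alpha^i}+k\exp\big(-\alpha^{(\delta_1-\delta_0)k-1}\big)\le r+C'
\]
for a constant $C'$.

If $k\delta\ge2(C'+2)$, take $r=\lfloor k\delta-C'-1\rfloor\ge k\delta/2$. Since $\binom kr\ge e^{kh(r/k)}/\sqrt{8k}$,
\[
\ln(1/\pi_r)\le kR(\delta)+(C'+2)\ln(2/\delta)+\tfrac12\ln(8k),
\]
so $M\pi_r\ge1$ when $C$ is large. If $k\delta<2(C'+2)$, then $kh(\delta)\le C\ln\min\{1/\delta,k\}$ for large $C$. In that case $M\ge2^k$ and we use all the points.
\end{proof}

The index is sent with the coded CDMA scheme of \cite{lhv}. Let $M=2d\ge4$ be a power of two. Each user adds to its index, modulo $M$, an independent uniform shift known to the receiver. This makes the indices independent and uniform. The index selects a word $\bb_\ell\in\{\pm\sqrt{E/d}\}^d$ of the first-order Reed--Muller code of length $d$, and the user transmits $\bc_\ell=\operatorname{vec}(\ba_\ell\bb_\ell^\top)$.

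The signatures $\ba_\ell\in\reals^{n/d}$ are the columns of a spatially coupled matrix. It consists of $\mathsf R\times\mathsf C$ equal blocks, and block $(\mathsf r,\mathsf c)$ has independent $\mathcal N(0,W_{\mathsf{rc}}\mathsf Rd/n)$ entries. The base matrix $\bm W$ is nonnegative and its columns sum to one. The inner density is $\mu_{\rm in}=\mu\mathsf R/\mathsf C$. The receiver runs the spatially coupled AMP decoder of \cite{lhv} with the Bayes-optimal denoiser, followed by a MAP decision on each index.

Since $\max_\ell\|\ba_\ell\|^2\to1$ in probability, any energy constraint larger than $E$ holds for all codewords with probability tending to one. We can therefore fix the signatures and the shifts, and the scheme gives upper bounds on $\cE^*$.

\begin{thm}[Index error rate of coded CDMA]\label{thm:amp}
For each $P_0>0$ there is a constant $C=C(P_0)$ with the following property. Let $\mu E\le P_0$, and put
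\[
a=\frac{E/2-\ln M}{\sqrt E},\qquad s=\frac{\ln(1+\mu E)}{2\mu}-\ln M .
\]
Suppose that $C\le z\le\min\{a,E^{1/7}\}$ and $s\ge3+\sqrt E\,e^{-a/2}$. Then there are a base matrix and a number of iterations such that, as $L/n\to\mu$ with $L\to\infty$, the fraction of wrongly decoded indices converges almost surely to a limit of at most $C\,Q(z)$.
\end{thm}
\begin{proof}
See Section \ref{sec:proof2}.
\end{proof}

\section{The optimal tradeoff}

\subsection{Fixed spectral efficiency}

\begin{thm}[Minimum energy at fixed $S$ and $\delta$]\label{thm:fixed}
Fix $S>0$ and $\delta\in(0,\frac12)$, and write $R=R(\delta)$. As $k\to\infty$,
\[
\frac k{2S}\ln\big(1+2S\,\cE^*(k,S,\delta)\big)=kR+\tfrac12\ln k+O(1).
\]
Equivalently,
\[
\cE^*(k,S,\delta)=\frac{e^{2SR}-1}{2S}+e^{2SR}\,\frac{\ln k}{2k}+O\Big(\frac1k\Big).
\]
The implied constants depend on $S$ and $\delta$.
\end{thm}
\begin{proof}
See Section \ref{sec:proof3}.
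\end{proof}

A single encoder with all $Lk$ bits and energy $LE$ attains the first term as $L\to\infty$. The second term is thus the price of encoding the messages separately.

\subsection{Small spectral efficiencies and small targets}

Define
\begin{equation}\label{eq:z}
p_*=\min\Big\{\delta,\ \frac1{\sqrt{k\ln k}\,\ln(1/\delta)}\Big\},\qquad z=Q^{-1}(p_*).
\end{equation}
Up to a constant factor, $p_*$ is the part of the target that our scheme spends on wrongly decoded indices. The rest is spent on quantization.

\begin{thm}[Uniform tradeoff]\label{thm:uniform}
Fix $S_0<\infty$ and $\delta_0<\frac12$. As $k\to\infty$, uniformly over $0<S\le S_0$ and $e^{-k^{1/4}}\le\delta\le\delta_0$, with $R=R(\delta)$,
\begin{equation}\label{eq:uniform}
\cE^*(k,S,\delta)=\max\Big\{\frac{e^{2SR}-1}{2S},\ R+z\sqrt{\frac{2R}k}\Big\}+O\Big(\frac1{z\sqrt k}\Big).
\end{equation}
\end{thm}
\begin{proof}
See Section \ref{sec:proof4}.
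\end{proof}

For fixed $\delta$ we have $z=\sqrt{\ln k}+O(1/\sqrt{\ln k})$. The two entries of the maximum then cross at $S\sim\sqrt{2\ln k/(kR^3)}$. Below this point, adding users costs no energy beyond the remainder in \eqref{eq:uniform}.

\begin{cor}[Converting the $\PUPE$ converse]\label{cor:conversion}
Fix $S_0$. There is a constant $A$ such that, for all large $k$, all $0<S\le S_0$ and all $e^{-k^{1/4}}\le\delta\le k^{-1/2}(\ln k)^{-3/2}$,
\[
\cE^*(k,S,\delta)\ge\cE_1(k,A\delta).
\]
\end{cor}
\begin{proof}
In this range $p_*=\delta$, and $h(\delta)=O(1/(z\sqrt k))$ by \eqref{eq:zfacts} below. Theorem \ref{thm:uniform} gives $\cE^*\ge\ln2+(z-C/z)\sqrt{2\ln2/k}$. For fixed $A$, we have $Q^{-1}(A\delta)=z-(\ln A+o(1))/z$. Also $Q^{-1}(2^{-k})\le\sqrt{2k\ln2}$ and $z^3=o(\sqrt k)$. Hence
\[
\cE_1(k,A\delta)\le\ln2+\Big(z-\frac{\ln A+o(1)}z\Big)\sqrt{\frac{2\ln2}k},
\]
and any $A$ with $\ln A>C$ works.
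\end{proof}

Some upper limit on $\delta$ is necessary. For fixed $\epsilon$, $\cE_1(k,\epsilon)$ tends to $\ln 2$, while for fixed $\delta$ and small $S$ the limit of $\cE^*$ is below $\ln2$.

\section{Proofs of theorems}

\subsection{Proof of Theorem \ref{thm:converse}}\label{sec:proof1}

Draw $\bu'$ from the posterior law of $\bu$ given $\by$, conditionally independently of $(\bu,\bveps)$ given $\by$. Let $(\bu^*,\bveps^*)$ be a copy of $(\bu,\bveps)$ that is independent of $(\bu,\bveps,\bu')$. Define
\begin{gather*}
D_\ell=\dH(\bu_\ell,\hu_\ell(\by)),\qquad D'_\ell=\dH(\bu'_\ell,\hu_\ell(\by)),\qquad F_\ell(\by)=\E[D_\ell\mid\by],\\
w_\ell=\E|D_\ell-D'_\ell|,\qquad \beta_\ell=\E\,\dH\big(\hu_\ell(\by),\hu_\ell(\bx+\bveps^*)\big).
\end{gather*}
Let $w$ and $\beta$ be the averages of $w_\ell$ and $\beta_\ell$ over the users, and let $m=\mmse/L$. By Jensen's inequality, $\E|D_\ell-F_\ell(\by)|\le w_\ell$.

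Let $0<\eta\le\min\{1,\lambda/2\}$ be a constant to be chosen at the end, and put
\[
G_\ell=H_0+\ln\frac{C_0}\eta+\lambda(\E D_\ell-k\delta)+\eta w_\ell,\qquad
\Delta=\frac1L\Big[\sum_{\ell}G_\ell-H(\bu\mid\by)\Big].
\]
Suppose that $(\bu_\ell,\by^\circ)$ has the same law as $(\bu_\ell,\by)$. Apply \eqref{eq:gibbs} to $\bu_\ell$, with $O=(\by,\by^\circ)$, the two estimates $\hu_\ell(\by)$ and $\hu_\ell(\by^\circ)$, and $F=\frac12[F_\ell(\by)+F_\ell(\by^\circ)]$. This gives
\begin{equation}\label{eq:pair}
\frac\kappa2\,\E\,\dH\big(\hu_\ell(\by),\hu_\ell(\by^\circ)\big)\le G_\ell-H(\bu_\ell\mid\by,\by^\circ).
\end{equation}
Taking $\by^\circ=\by$ shows that $H(\bu_\ell\mid\by)\le G_\ell$, and hence that $\Delta\ge0$. We will bound $m$ and $w$ in terms of $\Delta$, with constants that do not depend on $\eta$.

\paragraph{Step 1: Redrawing the interference.}
Let $\mathcal A\subseteq[L]\setminus\{\ell\}$ contain each element independently with probability $p$. Let $\phi_\ell(p)$ be the average over $\mathcal A$ of $H(\bu_\ell\mid\by,\bu_{\mathcal A})$. This function is nonincreasing, and $\phi_\ell(0)\le G_\ell$. Order the users by independent uniform labels in $[0,1]$ and apply the chain rule:
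\[
H(\bu\mid\by)=\sum_\ell\int_0^1\phi_\ell(p)\,dp\le\frac12\sum_\ell\big[G_\ell+\phi_\ell(\tfrac12)\big].
\]
Therefore
\begin{equation}\label{eq:half}
\sum_\ell\big[G_\ell-\phi_\ell(\tfrac12)\big]\le2L\Delta .
\end{equation}

For fixed $\mathcal A$, let $\by^{\mathcal A}=\by+\sum_{j\in\mathcal A}[f_j(\bu_j^*)-f_j(\bu_j)]$. This is the output when the messages in $\mathcal A$ are redrawn. Because the channel is additive, $\by^{\mathcal A}$ is a function of $(\by,\bu_{\mathcal A},\bu^*)$. So $H(\bu_\ell\mid\by,\by^{\mathcal A})\ge H(\bu_\ell\mid\by,\bu_{\mathcal A})$, and \eqref{eq:pair} yields
\[
\E\,\dH\big(\hu_\ell(\by),\hu_\ell(\by^{\mathcal A})\big)\le\frac2\kappa\big[G_\ell-H(\bu_\ell\mid\by,\bu_{\mathcal A})\big].
\]
Let $\mathcal B$ be the complement of $\mathcal A$ in $[L]\setminus\{\ell\}$. The pair $(\by^{\mathcal A},\by^{\mathcal A\cup\mathcal B})$ has the law of $(\by,\by^{\mathcal B})$. At $p=\frac12$, the sets $\mathcal A$ and $\mathcal B$ have the same law. The triangle inequality and \eqref{eq:half} now give
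\begin{equation}\label{eq:interf}
\frac1L\sum_\ell\E\,\dH\big(\hu_\ell(\by),\hu_\ell(\by^{[L]\setminus\{\ell\}})\big)\le\frac{8\Delta}\kappa .
\end{equation}

\paragraph{Step 2: Redrawing the noise.}
Let $\by_\theta=\bx+\bveps\cos\theta+\bveps^*\sin\theta$. The average of $\by_0=\by$ and $\by_\theta$ is $\bx$ plus white noise of variance $\cos^2(\theta/2)$. Their difference is independent of $\bu$ and this average taken together. The pair is therefore equivalent to one observation whose signal-to-noise ratio is multiplied by $1+\tan^2(\theta/2)$. By the I-MMSE identity \cite{gsv}, the derivative of $I(\bu;\sqrt\gamma\bx+\bveps)$ in $\gamma$ is half the minimum mean squared error, which is nonincreasing in $\gamma$. Hence
\[
\sum_\ell H(\bu_\ell\mid\by_0,\by_\theta)\ge H(\bu\mid\by_0,\by_\theta)\ge H(\bu\mid\by)-\tfrac12Lm\tan^2(\theta/2).
\]
Take $\theta=\pi/(2N)$ for an integer $N\ge1$, so that $\tan(\theta/2)\le1/N$. By \eqref{eq:pair},
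\[
\frac1L\sum_\ell\E\,\dH\big(\hu_\ell(\by_0),\hu_\ell(\by_\theta)\big)\le\frac1\kappa\Big(2\Delta+\frac m{N^2}\Big).
\]
The pairs $(\by_{j\theta},\by_{(j+1)\theta})$ all have the same law, and $\by_{N\theta}=\bx+\bveps^*$. Summing over $j=0,\dots,N-1$ gives
\begin{equation}\label{eq:noise}
\beta\le\frac1\kappa\Big(2N\Delta+\frac mN\Big).
\end{equation}

\paragraph{Step 3: The spread of the number of wrong bits.}
Fix $\ell$, and redraw both the interference and the noise:
\[
\tilde\by=f_\ell(\bu_\ell)+\sum_{j\ne\ell}f_j(\bu_j^*)+\bveps^*,\qquad r_\ell=\dH\big(\hu_\ell(\by),\hu_\ell(\tilde\by)\big).
\]
The pair $(\by^{[L]\setminus\{\ell\}},\tilde\by)$ has the law of $(\by,\bx+\bveps^*)$. By \eqref{eq:interf},
\begin{equation}\label{eq:r}
\frac1L\sum_\ell\E r_\ell\le\beta+\frac{8\Delta}\kappa .
\end{equation}
Let $\pi(\cdot\mid\by)$ be the posterior law of $\bu_\ell$. By Lemma \ref{lem:sum}, the function
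\[
\rho(\bv\mid\by)=\frac\eta{C_0}\exp\Big(-H_0-\lambda\big[\dH(\bv,\hu_\ell(\by))-k\delta\big]-\eta\big|\dH(\bv,\hu_\ell(\by))-F_\ell(\by)\big|\Big)
\]
has total mass at most one. Define
\[
T=\ln\frac{\rho(\bu_\ell\mid\tilde\by)}{\pi(\bu_\ell\mid\tilde\by)},\qquad
T'=\ln\frac{\rho(\bu'_\ell\mid\tilde\by)}{\pi(\bu_\ell\mid\tilde\by)} .
\]
Note that the two denominators are the same. Since $(\bu_\ell,\tilde\by)$ has the law of $(\bu_\ell,\by)$, we have $\E e^T\le1$ and $-\E T\le G_\ell-H(\bu_\ell\mid\by)$.

Let $p_{\by}$ be the density of $\by$. Given $(\bu_\ell,\bu'_\ell)$, the vector $\tilde\by$ has density $2^kp_{\by}(\cdot)\,\pi(\bu_\ell\mid\cdot)$. The factor $\pi$ cancels the denominator of $e^{T'}$, and $\bu'_\ell$ is uniform, so
\[
\E e^{T'}=\int p_{\by}(\tilde\by)\,2^k\,\E\big[\rho(\bu'_\ell\mid\tilde\by)\big]\,d\tilde\by=\int p_{\by}(\tilde\by)\sum_{\bv}\rho(\bv\mid\tilde\by)\,d\tilde\by\le1 .
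\]
Using $t^+\le e^t$, we obtain
\[
\E(T'-T)^+\le\E (T')^++\E T^+-\E T\le2+G_\ell-H(\bu_\ell\mid\by).
\]
On the other hand, the form of $\rho$ and the triangle inequality give
\[
(T'-T)^+\ge(\lambda-\eta)\big[\dH(\bu_\ell,\hu_\ell(\tilde\by))-\dH(\bu'_\ell,\hu_\ell(\tilde\by))\big]^+\ge\frac\lambda2\big[(D_\ell-D'_\ell)^+-2r_\ell\big].
\]
By symmetry, $w_\ell=2\E(D_\ell-D'_\ell)^+$. We average over $\ell$, using \eqref{eq:r} and $\sum_\ell H(\bu_\ell\mid\by)\ge H(\bu\mid\by)$:
\begin{equation}\label{eq:spread}
w\le\frac4\lambda(2+\Delta)+4\beta+\frac{32\Delta}\kappa .
\end{equation}

\paragraph{Step 4: The estimation error of the signal.}
Let $\bx'=\sum_\ell f_\ell(\bu'_\ell)$, so that $\E\|\bx'-\bx\|^2=2Lm$. Since $\by-\bx'$ has the law of $\bveps$, expanding $\E\|\bveps-(\bx'-\bx)\|^2$ gives $\E\langle\bx'-\bx,\bveps\rangle=Lm$. Apply the Donsker--Varadhan inequality to the law of $\bveps$ given $(\bu,\bu')$, with the linear test function $\frac12\langle\bx'-\bx,\cdot\rangle$:
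\[
\tfrac12\E\langle\bx'-\bx,\bveps\rangle\le I(\bveps;\bu,\bu')+\tfrac18\E\|\bx'-\bx\|^2 .
\]
It follows that
\[
\tfrac14Lm\le I(\bveps;\bu'\mid\bu)=H(\bu'\mid\bu)-H(\bu\mid\by)\le\sum_\ell H(\bu'_\ell\mid\bu,\bveps^*)-H(\bu\mid\by).
\]
Now apply \eqref{eq:gibbs} to $\bu'_\ell$, with $O=(\bu,\bveps^*)$, $\bv_1=\bv_2=\hu_\ell(\bx+\bveps^*)$ and $F=\dH(\bu_\ell,\bv_1)$. The triangle inequality gives
\[
\E\,\dH(\bu'_\ell,\bv_1)\le\E D_\ell+\beta_\ell,\qquad \E|\dH(\bu'_\ell,\bv_1)-F|\le w_\ell+2\beta_\ell .
\]
Thus $H(\bu'_\ell\mid\bu,\bveps^*)\le G_\ell+(\lambda+2\eta)\beta_\ell\le G_\ell+2\lambda\beta_\ell$, and
\begin{equation}\label{eq:m}
m\le4\Delta+8\lambda\beta .
\end{equation}

\paragraph{Step 5: Conclusion.}
Take $N=\lceil16\lambda/\kappa\rceil\le C$. Substituting \eqref{eq:noise} into \eqref{eq:m} gives $m\le C\Delta+m/2$, so $m\le C\Delta$. Then \eqref{eq:noise} gives $\beta\le C\Delta$, and \eqref{eq:spread} gives
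\[
m+w\le C_1(1+\Delta),
\]
where $C_1$ depends only on $\delta_0$. Since $\BER\le\delta$, the definition of $\Delta$ shows that
\[
\Delta\le H_0+\ln\frac{C_0}\eta+\eta w-\frac{H(\bu\mid\by)}L .
\]
Choose $\eta=\min\{1,\frac12\ln\frac{1-\delta_0}{\delta_0},1/C_1\}$. The term in $w$ is absorbed, and we are left with
\[
\frac{H(\bu\mid\by)}L\le H_0+1+\ln\frac{C_0}\eta-\frac m{C_1}.
\]
As $I(\bu;\by)=Lk\ln2-H(\bu\mid\by)$, this is \eqref{eq:converse}. \qed

\medskip
Only Steps 2 and 4 use the Gaussian noise. If $\by=\sum_\ell f_\ell(\bu_\ell)$ is a noiseless sum in an abelian group, the other steps apply with $\beta=m=0$ and with sums in place of integrals. They give $H(\by)\ge L[kR(\delta)+\frac12\ln(1+k\delta)-C]$.

\subsection{Proof of Theorem \ref{thm:amp}}\label{sec:proof2}

\paragraph{State evolution and threshold saturation.}
Let $\bb$ be a uniform codeword. By \cite[Theorem 2]{lhv}, the fraction of wrong indices after iteration $t$ converges almost surely. The limit is the average over $\mathsf c\in[\mathsf C]$ of the MAP error probability for $\bb$ in Gaussian noise of covariance $\bm T^t_{\mathsf c}$, where
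\[
\bm\Phi^t_{\mathsf r}=\bI_d+d\mu_{\rm in}\sum_{\mathsf c}W_{\mathsf{rc}}\bm\Psi^t_{\mathsf c},\qquad
\bm T^t_{\mathsf c}=\Big[\sum_{\mathsf r}W_{\mathsf{rc}}(\bm\Phi^t_{\mathsf r})^{-1}\Big]^{-1}.
\]
Here $\bm\Psi^0_{\mathsf c}=(E/d)\bI_d$, and $\bm\Psi^{t+1}_{\mathsf c}$ is the error covariance of the posterior mean of $\bb$ at noise covariance $\bm T^t_{\mathsf c}$.

In the Hadamard basis the code is $\{\pm\sqrt E\,\bm e_j:j\in[d]\}$, which is invariant under signed permutations. In white noise its error covariance is therefore a multiple of $\bI_d$. By induction $\bm T^t_{\mathsf c}=\tau^t_{\mathsf c}\bI_d$ with $\tau^t_{\mathsf c}\ge1$, and the numbers $\tau^t_{\mathsf c}$ follow the scalar recursion in \cite[Eqs.\ (8)--(9)]{hrv}.

For standard Gaussian $\bg\in\reals^d$, put
\[
\mathcal H(\gamma)=H(\bb\mid\sqrt\gamma\,\bb+\bg),\qquad \Gamma_\mu(\gamma)=\frac{\gamma-1-\ln\gamma}{2\mu}.
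\]
In the variable $\gamma=1/\tau$, the potential function of \cite{hrv} is $\ln M+\Gamma_\mu-\mathcal H$ on $[1/(1+\mu E),1]$. Let $\gamma_*(\mu)$ be its smallest global minimizer. We use \cite[Theorem 2 and Remark 3.3]{hrv} in the following form. For every $\epsilon>0$ there are a base matrix with $\mu\le\mu_{\rm in}\le\mu+\epsilon$ and an iteration $t$ such that
\begin{equation}\label{eq:sat}
\max_{\mathsf c}\tau^t_{\mathsf c}\le\frac1{\gamma_*(\mu_{\rm in})}+\epsilon .
\end{equation}

\paragraph{Locating the minimizer.}
For $0<\gamma\le1$, let $\zeta=\zeta(\gamma)=(\gamma E/2-\ln M)/\sqrt E$. Let $\psi(v)=\E(g_1-v)^+$. Then $\psi(v)=-v+\psi(-v)$, and $\psi(v)\le e^{-v^2/2}$ for $v\ge0$.

We may assume that $\bb=\sqrt E\,\bm e_1$. Put $V=\gamma E+\sqrt{\gamma E}\,g_1$. Jensen's inequality in $g_2,\dots,g_d$ gives
\begin{align*}
\mathcal H(\gamma)&\le\E\ln\big(1+e^{-2V}+Me^{\gamma E/2-V}\big)\\
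&\le\ln3+2\E V^-+\E\big(\ln M+\gamma E/2-V\big)^+\le2+\sqrt E\,\psi(\zeta).
\end{align*}
The last step uses $V^-\le(g_1^-)^2/4$, and raises the variance from $\gamma E$ to $E$ by convexity.

We need two lower bounds on $\Gamma_\mu$. The minimum of $\Gamma_\mu(\gamma)+\gamma E/2$ over $\gamma>0$ is $\ln(1+\mu E)/(2\mu)$, so
\begin{equation}\label{eq:G1}
\Gamma_\mu(\gamma)\ge s-\zeta\sqrt E .
\end{equation}
Next, write $P=\mu E\le P_0$. Since $s\ge0$, we have $a\sqrt E\ge\frac E2[1-\ln(1+P)/P]\ge cEP$, with $c=c(P_0)$. Also $1-\gamma=2(a-\zeta)/\sqrt E$. Therefore
\begin{equation}\label{eq:G2}
\Gamma_\mu(\gamma)\ge\frac{(1-\gamma)^2}{4\mu}=\frac{(a-\zeta)^2}P\ge c\sqrt E\,\frac{(a-\zeta)^2}a .
\end{equation}

We claim that $\Gamma_\mu(\gamma)>\mathcal H(\gamma)$ whenever $\zeta\le z-1/z$. Recall that $a\ge z\ge C$ and $E\ge z^7$. There are three cases.
\begin{itemize}
\item If $\zeta\le-\sqrt a$, then $\mathcal H\le2-\zeta\sqrt E+\sqrt Ee^{-a/2}$. This is less than the bound in \eqref{eq:G1}, by the assumption on $s$.
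\item If $-\sqrt a<\zeta\le a/2$, then $\mathcal H\le2+\sqrt E(\sqrt a+1)$, while \eqref{eq:G2} gives $\Gamma_\mu\ge ca\sqrt E/4$.
\item If $a/2<\zeta\le z-1/z$, then $a<2z$ and $a-\zeta\ge1/z$. So $\Gamma_\mu\ge c\sqrt E/(2z^3)$, while $\mathcal H\le\sqrt E(2z^{-7/2}+e^{-z^2/8})$.
\end{itemize}
The claim follows when $C$ is large.

The inequality is strict, so on any compact range of $\gamma$ it persists when $\mu$ is replaced by a sufficiently close $\mu_{\rm in}$. The potential at $\gamma=1$ is at most $\ln M$. Hence $\zeta(\gamma_*(\mu_{\rm in}))>z-1/z$. With $\epsilon$ small in \eqref{eq:sat}, every block has $\zeta(1/\tau^t_{\mathsf c})\ge z-2/z$.

\paragraph{The error probability.}
Consider any $\gamma\le1$ with $\zeta\ge z-2/z$. Given $V$, a codeword orthogonal to $\bb$ is at least as likely as $\bb$ with probability at most $e^{\gamma E/2-V}$, by the Chernoff bound. The codeword $-\bb$ can win only if $V\le0$. We split according to whether $V\ge\gamma E/2+\ln M+z^2$. The MAP error probability is then at most
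\[
Q\big(\zeta-z^2/\sqrt E\big)+e^{-z^2}\le Q(z-3/z)+e^{-z^2}\le C\,Q(z).
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}\label{sec:proof3}

The codewords are independent, so the covariance matrix of $\bx$ has trace at most $LE$. Thus $I(\bu;\by)\le\frac n2\ln(1+LE/n)$. Since $\mu E=2SE_b/N_0$, the lower bound follows from Theorem \ref{thm:converse}.

For the upper bound, let $M$ be the least power of two allowed by Lemma \ref{lem:quant}. Then $\ln M=kR+\frac12\ln k+O(1)$. Choose $E$ so that $s=4$ in Theorem \ref{thm:amp}. As $k\to\infty$, $\mu E\to e^{2SR}-1$, and $(E/2-\ln M)/k$ has a positive limit. So $a$ has order $\sqrt k$ and $\sqrt Ee^{-a/2}\to0$. Theorem \ref{thm:amp} applies with $z=E^{1/7}$, and for large $k$ the limiting index error rate is below $1/k$. Quantization contributes at most $\delta-1/k$ to the $\BER$, so the total is at most $\delta$. \qed

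\subsection{Proof of Theorem \ref{thm:uniform}}\label{sec:proof4}

Constants may now depend on $S_0$, and $k$ is large. The definition \eqref{eq:z} gives $e^{-k^{1/4}}\le p_*\le k^{-1/2}$ and
\begin{equation}\label{eq:zfacts}
\frac{z^2}2\le\ln\frac1{p_*}\le z^2,\qquad c\sqrt{\ln k}\le z\le2k^{1/8},\qquad kp_*\ln\frac1\delta\le\frac{C\sqrt k}z .
\end{equation}
For the last bound, if $\delta\ge1/k$ then $p_*\ge1/k$ and $z\le\sqrt{2\ln k}$. If $\delta<1/k$, the left side is at most $\ln k$.

\paragraph{Achievability.}
Apply Lemma \ref{lem:quant} with target $\delta-p_*/2$, and take the least power of two that it allows. By \eqref{eq:zfacts}, $\ln M=kR+O(\sqrt k/z)$. Let $E/(2k)$ exceed the maximum in \eqref{eq:uniform} by $B/(z\sqrt k)$, where $B$ is a large constant. For large $k$, $E$ has order $k$ and $\mu E$ is bounded in terms of $S_0$. The two entries of the maximum give, respectively,
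\[
s\ge(cB-C)\frac{\sqrt k}z,\qquad a\ge z+\frac{cB-C}z .
\]
Also $3+\sqrt Ee^{-a/2}=o(\sqrt k/z)$. Theorem \ref{thm:amp} applies with $z+(cB-C)/z$ in place of $z$. It gives a limiting index error rate of at most $Ce^{-cB}p_*$, which is less than $p_*/2$ for large $B$. Hence $\BER\le\delta$.

\paragraph{Converse.}
The first entry of the maximum is \eqref{eq:shannon}. For the second, choose a user whose own bit error rate is at most $\delta$, and fix the other messages at their best values. This gives a code with $L=1$ and $\BER\le\delta$. After appending one coordinate, we may assume that every codeword $\bx_{\bv}$, $\bv\in\{0,1\}^k$, has squared norm exactly $E$. We have $E\ge2kR$ by \eqref{eq:shannon}. We may also assume $E\le4k$, since otherwise there is nothing to prove.

Put $K=I(\bu;\by)-kR\ge0$. Theorem \ref{thm:converse} gives $\mmse\le C(K+1)$. The first of two lemmas upgrades this to a fourth moment.

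\begin{lem}\label{lem:fourth}
In this setting, $\E\|\bx-\E[\bx\mid\by]\|^4\le Ck^2p_*(1+Kz/\sqrt k)$.
\end{lem}
\begin{proof}
Let $\bu',\bx',D,D'$ be as in Section \ref{sec:proof1}. By Jensen's inequality, \eqref{eq:z} and \eqref{eq:zfacts}, it suffices to show that
\begin{equation}\label{eq:fourth}
\E\|\bx-\bx'\|^4\le C\min\Big\{k^2\delta,\ \frac{k(K+1)}{\ln(1/\delta)}\Big\}.
\end{equation}
Write $\varphi_{\bv}=\varphi(\cdot-\bx_{\bv})$. For $\bv\ne\bv'$,
\[
\prob(\bu'=\bv'\mid\bu=\bv)\le\int\frac{\varphi_{\bv}\varphi_{\bv'}}{\varphi_{\bv}+\varphi_{\bv'}}\le\int\sqrt{\varphi_{\bv}\varphi_{\bv'}}=e^{-\|\bx_{\bv}-\bx_{\bv'}\|^2/8}.
\]
Since $\binom kr\le e^{2\sqrt{kr}}$, a union bound shows that
\begin{equation}\label{eq:holder}
\|\bx-\bx'\|^2\le24\sqrt{k\,\dH(\bu,\bu')}\le24\sqrt{k(D+D')}
\end{equation}
outside an event of probability at most $ke^{-\sqrt k}$. That event contributes at most $Ck^3e^{-\sqrt k}$, which is below both entries in \eqref{eq:fourth}. Squaring \eqref{eq:holder} proves the first entry.

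If $\delta>(2e)^{-4}$, the second entry follows from $\E\|\bx-\bx'\|^4\le8E\cdot\mmse$. Suppose then that $\delta\le(2e)^{-4}$. When \eqref{eq:holder} holds,
\[
\|\bx-\bx'\|^4\le Ck\delta^{1/4}\|\bx-\bx'\|^2+Ck\big(D\,\ind\{D>k\sqrt\delta\}+D'\,\ind\{D'>k\sqrt\delta\}\big).
\]
The first term has mean at most $Ck(K+1)/\ln(1/\delta)$.

For the second term, compare the posterior of $\bu$ with the law obtained by flipping each bit of $\hu(\by)$ independently with probability $\delta$. Their mean relative entropy is $kh(\delta)+\lambda(\E D-k\delta)-H(\bu\mid\by)\le K$. Under the latter law, each value $D=j>k\sqrt\delta$ has probability at most $(ek\delta/j)^j\le(e\sqrt\delta)^j$. The Donsker--Varadhan inequality gives
\[
\tfrac14\ln(1/\delta)\;\E\big[D\,\ind\{D>k\sqrt\delta\}\big]\le K+\ln\Big(1+\sum_{j\ge1}(e\delta^{1/4})^j\Big)\le K+\ln2 .
\]
The same bound holds for $D'$, which proves \eqref{eq:fourth}.
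\end{proof}

\begin{lem}\label{lem:conc}
Let $g:\reals^n\to\reals$ be smooth and Lipschitz, with $\E\|\nabla g(\bveps)\|^4\le p$ for some $p\in(0,1)$. Then
\[
\prob\Big(|g(\bveps)-\E g(\bveps)|>\frac{16}{\sqrt{\ln(1/p)}}\Big)\le p .
\]
\end{lem}
\begin{proof}
Let $t=8/\sqrt{\ln(1/p)}$, $f=(|g-\E g|-t)^+$ and $q=\prob(f>0)$. We may assume $q>0$. The Gaussian Poincar\'e inequality and Chebyshev's inequality give $q\le\sqrt p/t^2\le p^{1/4}$.

Write $\Ent(F)=\E F\ln F-\E F\ln\E F$. We apply Jensen's inequality on $\{f>0\}$, then the Gaussian logarithmic Sobolev inequality $\Ent(F^2)\le2\E\|\nabla F\|^2$ \cite{gross} with $F=f^2$, and then Cauchy--Schwarz:
\[
\E f^4\cdot\ln(1/q)\le\Ent(f^4)\le8\,\E\big[f^2\|\nabla g\|^2\big]\le8\sqrt{p\,\E f^4}.
\]
Hence $\E f^4\le1024\,p/\ln^2(1/p)$, and $\prob(f>t)\le\E f^4/t^4\le p$.
\end{proof}

We return to the converse. For each message $\bv$, define the information densities
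\[
i_{\bv}(\bveps)=\ln\frac{\varphi(\bveps)}{p_{\by}(\bx_{\bv}+\bveps)},\qquad
j_{\bv}(\bveps)=\ln\frac{\varphi(\bveps)}{\varphi(\bx_{\bv}+\bveps)}\sim\mathcal N(E/2,E).
\]
The gradient of $i_{\bv}$ is $\bx_{\bv}-\E[\bx\mid\by=\bx_{\bv}+\bveps]$, which is bounded. Put
\[
\iota_{\bv}=\E\, i_{\bv},\qquad \omega_{\bv}=\E\, e^{i_{\bv}-j_{\bv}},\qquad \chi_{\bv}=1+\frac{\E\|\nabla i_{\bv}\|^4}{k^2p_*}.
\]
Averaging over the message gives $\E\iota_{\bu}=kR+K$ and $\E\omega_{\bu}=1$. By Lemma \ref{lem:fourth}, $\E\chi_{\bu}\le C(1+Kz/\sqrt k)$. We claim that every $\bv$ satisfies
\begin{equation}\label{eq:perv}
\iota_{\bv}\le\frac E2-z\sqrt E+\ln\omega_{\bv}+\frac{C\sqrt k}z(1+\ln\chi_{\bv}).
\end{equation}

If $\chi_{\bv}\ge p_*^{-1/2}$, then $\ln\chi_{\bv}\ge z^2/4$. In this case \eqref{eq:perv} follows from Jensen's inequality, which gives $\iota_{\bv}\le E/2+\ln\omega_{\bv}$.

Otherwise let $p=\chi_{\bv}p_*$, so that $p_*\le p\le\sqrt{p_*}$. Lemma \ref{lem:conc} applied to $i_{\bv}/\sqrt k$, and Markov's inequality, give
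\[
\prob\big(i_{\bv}<\iota_{\bv}-32\sqrt k/z\big)\le p,\qquad \prob\big(i_{\bv}-j_{\bv}>\ln(\omega_{\bv}/p)\big)\le p .
\]
Thus $j_{\bv}$ falls below $\iota_{\bv}-32\sqrt k/z-\ln(\omega_{\bv}/p)$ with probability at most $2p$. With $z'=Q^{-1}(2p)$, this means that
\[
\iota_{\bv}\le\frac E2-z'\sqrt E+\frac{32\sqrt k}z+\ln\omega_{\bv}+\ln\frac1p .
\]
Here $\ln(1/p)\le z^2\le\sqrt k/z$ and $z/2\le z'\le z$. The inequality $Q(z)\le e^{-(z-z')z'}Q(z')$ gives $z-z'\le2\ln(2\chi_{\bv})/z$. This proves \eqref{eq:perv}.

Finally, we average \eqref{eq:perv} over $\bv$ and use the concavity of the logarithm:
\[
kR+K\le\frac E2-z\sqrt E+\frac{C\sqrt k}z\Big[1+\ln\Big(1+\frac{Kz}{\sqrt k}\Big)\Big]\le\frac E2-z\sqrt E+K+\frac{C'\sqrt k}z .
\]
The last step holds because $C\ln(1+v)-v$ is bounded above on $v\ge0$. Cancelling $K$ and using $E\ge2kR$, we obtain
\[
\frac E{2k}\ge R+z\sqrt{\frac{2R}k}-\frac{C'}{z\sqrt k},
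\]
which is the second entry of \eqref{eq:uniform}. \qed

\section{Discussion and future directions}

At fixed spectral efficiency and fixed target $\BER$, the two costs of a short message behave differently on the many-user GMAC. Joint decoding reduces the cost of channel coding to a bounded number of nats per user. The cost of lossy compression stays at $\frac12\ln k+O(1)$ nats per user, whatever code is used. Separate quantization followed by spatially coupled coded CDMA is optimal to this accuracy.

We have not identified the $O(1)$ term in Theorem \ref{thm:fixed}, and a bounded gain from joint source--channel coding remains possible. Our constants are not optimized, so the theorems do not yet give numerical benchmarks at payloads such as $k=360$. The best constant $A$ in Corollary \ref{cor:conversion} is also open. The conversion in \cite{lhv} corresponds to $A=2$, and deciding whether it is exact requires the leading coefficient of the remainder in \eqref{eq:uniform}.

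Both the quantizer and the outer code in our scheme have size exponential in $k$. Attaining the $\frac12\ln k$ term with complexity polynomial in $k$ would call for an efficient lossy compressor with optimal redundancy, and we leave this question open.

\end{document}
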